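# On the gain from primal or dual extrapolation in following the central path of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonnevend, Stoer and Zhao proposed three algorithms for following the central path $x(r)$ of a linear program with $m$ inequalities. The first extrapolates linearly in the primal–dual space. The second takes the longer of a primal and a dual step, and the third also optimizes the parameter along the tangent. We ask how far apart their iteration counts can be on one and the same program. We assume exact recentering and a fixed tolerance, and a step ends when the tolerance is first exceeded. For $R\ge2\delta$ let $N_1,N_2,N_3$ be the numbers of steps from $x(R)$ to $x(\delta)$, each increased by $\log(R/\delta)$, and let $N_0=\sqrt m\log(R/\delta)$. It is shown that
$$N_1^4\le \mathrm{const}\;N_0N_2^2N_3 .$$
The second algorithm therefore gains at most a factor of order $m^{1/8}$ over the first, and the third at most a factor of order $m^{1/4}$. Both factors are attained. The triples of complexity exponents of classes of linear programs fill exactly the tetrahedron with vertices $(0,0,0)$, $(\frac18,0,0)$, $(\frac14,\frac14,0)$, $(\frac12,\frac12,\frac12)$.

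As a byproduct, the conjectured equivalence of the primal and the primal–dual curvature is disproved, and it is replaced by a sharp inequality between curvature integrals.

## 1. Introduction

We consider a pair of dual linear programs
$$(\mathscr P)\quad \min\{c^{\mathrm T}x\mid A^{\mathrm T}x\le b\},\qquad\qquad(\mathscr D)\quad\min\{b^{\mathrm T}\mu\mid A\mu+c=0,\ \mu\ge0\},$$
where $A$ is an $n\times m$ matrix. As in [10], $\mathscr K_0$ denotes the class of programs with $c\ne0$, $\operatorname{rank}A=n$, a strictly feasible point and bounded level sets. We write $s(x)=b-A^{\mathrm T}x$ and $e=(1,\dots,1)^{\mathrm T}$. Products $\circ$, quotients and logarithms of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. The central path is defined by
$$A\mu(r)+c=0,\qquad s(r)\circ\mu(r)=re,\qquad s(r):=s(x(r))>0,\quad r>0. \tag{1.1}$$

Sonnevend, Stoer and Zhao [10] describe three ways of following this path by linear extrapolation. Their Algorithm 1, a close relative of the predictor–corrector method of Mizuno, Todd and Ye [4], requires the primal and the dual tangent to be accurate simultaneously. Algorithm 2 needs only one of them. Algorithm 3 needs only that one tangent *line* stays near the path, whatever its parametrization. It is noted in [10] that the three algorithms have the same worst case over $\mathscr K_0$. It is also conjectured there [10, (4.5)] that the primal curvature is pointwise comparable with the primal–dual one, so that Algorithm 2 would gain essentially nothing.

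We ask for all the ways in which the three algorithms can differ on the same programs. Put differently, if one of the two central paths is nearly straight, how curved can the other one be?

Throughout, $R\ge2\delta>0$ and $T:=\log(R/\delta)$. Let $N_j$ be $T$ plus the number of steps which Algorithm $j$, as specified in Section 2, takes from $R$ to $\delta$. The quantity $N_0:=\sqrt m\,T$ is the complexity of zero order methods. Our main estimate (Theorem 1) is
$$N_1^4\le\mathrm{const}\;N_0\,N_2^2\,\min(N_2,N_3)\qquad\text{for all }\mathscr P\in\mathscr K_0. \tag{1.2}$$
The constant depends only on the tolerance of the algorithms. For example, if Algorithm 3 needs $O(m^{1/2-\varepsilon}T)$ steps on a program, then Algorithm 1 needs only $O(m^{1/2-\varepsilon/2}T)$.

The complexity exponent $\alpha_j(\mathscr K)$ of a class $\mathscr K\subset\mathscr K_0$ is the infimum of all $\alpha\ge0$ such that $N_j\le\mathrm{const}(\mathscr K,\alpha)\,m^\alpha T$ for all $\mathscr P\in\mathscr K$ and all $R\ge2\delta$. We show (Theorem 3) that a triple of exponents occurs if and only if
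$$0\le\alpha_3\le\alpha_2\le\alpha_1,\qquad 4\alpha_1\le\tfrac12+2\alpha_2+\alpha_3. \tag{1.3}$$

Most work following [10] concerns Algorithm 1. Its complexity is given by a curvature integral [11], which can be bounded in terms of a condition number of $A$ [5], and its exponent over $\mathscr K_0$ is $\frac12$ [6]. Closest to our question are Ohara and Tsuchiya [8] and Kakihara, Ohara and Tsuchiya [3]. They study the primal and the dual curvature separately and relate them to the primal–dual curvature by a Pythagorean identity. That identity bounds the primal–dual integral by the *sum* of the other two, whereas we need a bound by the smaller curvature alone.

Allamigeon et al. [1] show that primal and dual straight line complexities agree up to constants. These are defined one coordinate at a time and in wide neighbourhoods. Our examples show that primal and dual step counts in the Euclidean neighbourhood can differ by a power of $m$. Nesterov and Nemirovski [7] compare the Riemannian length of the primal path with a geodesic distance, which concerns zero order methods. We know of no earlier estimate of the type (1.2).

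The proof rests on a convexity property. Where the primal path is nearly straight, the reciprocal of $\frac{d}{dr}c^{\mathrm T}x(r)$ is a convex function of $r$, and its second derivative controls the whole primal–dual curvature. We apply this to the restriction of $(\mathscr P)$ to a line. Restricted programs were suggested in [10] for another purpose, namely as predictors.

## 2. Description of the algorithms and of their curvatures

Fix a tolerance $\gamma\in(0,1)$, called $\alpha_0$ in [10]. We write $F\lesssim G$ if $F\le\mathrm{const}\,G$ with a constant depending only on $\gamma$, and $F\asymp G$ if also $G\lesssim F$. The symbol $c_1$ denotes small positive constants of the same kind. A dot means $d/dr$ and a prime means $d/d\log r$. For an interval $J=[r_-,r_+]$ we put $|J|=\log(r_+/r_-)$ and $\int_JF=\int_JF\,dr/r$. We call $J$ *short* if $r_+\le2r_-$.

The proximity measures of Roos and Vial [9] are
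$$\delta_{\rm p}(x,r)=\min_{A\mu+c=0}\Big\|\frac{s(x)\circ\mu}{r}-e\Big\|,\qquad \delta_{\rm d}(\mu,r)=\min_x\Big\|\frac{s(x)\circ\mu}{r}-e\Big\| .$$
They are set equal to $\infty$ unless $s(x)>0$, respectively $\mu>0$. For a step starting at $r_0$ let
$$x_0(r)=x(r_0)+(r-r_0)\dot x(r_0),\qquad \mu_0(r)=\mu(r_0)+(r-r_0)\dot\mu(r_0).$$

**Algorithm 1.** Decrease $r$ from $r_0$ as long as $\|s(x_0(r))\circ\mu_0(r)/r-e\|\le\gamma$.

**Algorithm 2.** Decrease $r$ as long as $\delta_{\rm p}(x_0(r),r)\le\gamma$. Separately, decrease $r$ as long as $\delta_{\rm d}(\mu_0(r),r)\le\gamma$. Take the longer of the two steps.

**Algorithm 3.** Proceed as in Algorithm 2, but allow $x_0(\rho)$ and $\mu_0(\rho)$, for any $\rho\in(0,r_0]$ depending on $r$, in place of $x_0(r)$ and $\mu_0(r)$.

After each step the algorithm returns to the central path, and the last step is cut off at $\delta$. Thus, if a steplength equation of [10] has several roots, we take the first one. From a given point, the step of each algorithm is at least as long as that of the preceding one.

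Call an interval $J$ *straight* if some line in $\mathbb R^n$ contains, for each interior point $r$ of $J$, a point $\bar x(r)$ with $\delta_{\rm p}(\bar x(r),r)\le\gamma$, or if the dual statement holds. Call $J$ *linear* if this point can be chosen as an affine function of $r$. The steps of Algorithm 2 are linear intervals, and those of Algorithm 3 are straight intervals.

Let $M=M(r)$ be the orthogonal projection onto the range of $[s(r)]^{-1}A^{\mathrm T}$, where $[v]$ is the diagonal matrix of a vector $v$. Put
$$\sigma=s'/s,\qquad\tau=\mu'/\mu,\qquad\varphi=\sigma\circ\tau,\qquad p=M\varphi,\qquad q=(I-M)\varphi .$$
Differentiating (1.1) gives the following relations [10, Lemmas 1 and 2, (4.4)]:
$$\sigma=Me,\qquad\tau=e-\sigma,\qquad r^2\ddot s/s=-2p,\qquad r^2\ddot\mu/\mu=-2q,\qquad\sigma'=q-p, \tag{2.1}$$
$$M'=-M[\sigma](I-M)-(I-M)[\sigma]M. \tag{2.2}$$
The primal–dual curvature of [10] is $f=\kappa/r$, where $\kappa:=\|\varphi\|^{1/2}\le\sqrt m$. The primal and dual curvatures are $(2\|p\|)^{1/2}/r$ and $(2\|q\|)^{1/2}/r$. With $\Lambda:=1+\kappa$ we define
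$$I_1=\int_{[\delta,R]}\Lambda,\qquad I_2=\int_{[\delta,R]}\big(1+\min(\|p\|,\|q\|)^{1/2}\big).$$

If $\kappa\equiv0$, the upper bounds below are trivial. Otherwise $(\mathscr D)$, written in the form $(\mathscr P)$, also belongs to $\mathscr K_0$. Passing to it interchanges $s$ with $\mu$, $p$ with $q$, and $\delta_{\rm p}$ with $\delta_{\rm d}$. We use this symmetry freely.

The next two lemmas are essentially known [9, 11]. We include proofs which work for every $\gamma<1$.

**Lemma 1.** (a) *We have $\|\sigma\|_\infty,\|\tau\|_\infty\le\Lambda$, $\ |\Lambda'|\le\Lambda^2$, $\ \|\varphi'\|\le2\Lambda\|\varphi\|$ and $\|p'\|,\|q'\|\le3\Lambda\|\varphi\|$.*

(b) *Every uncut step from $r_0$ has logarithmic length $\gtrsim1/\Lambda(r_0)$. Moreover, $N_2,N_3\lesssim N_1\asymp I_1\lesssim N_0$.*

**Proof.** We have $(\tau_i-\sigma_i)^2=1-4\varphi_i\le1+4\kappa^2$, $\ \varphi'=(\tau-\sigma)\circ\sigma'$ and $\|\sigma'\|=\|\varphi\|$. Together with $\|M'\|\le\|\sigma\|_\infty$ this gives (a), and also
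$$|\kappa'|\le\tfrac12\kappa\sqrt{1+4\kappa^2}.$$
So $\kappa$ vanishes either everywhere or nowhere. In the second case define $\beta>0$ by $2\kappa\sinh(\beta/2)=1$. The last inequality then says $|\beta'|\le1$.

The residual in Algorithm 1 equals $(r-r_0)^2\varphi(r_0)/(rr_0)$. Hence the logarithmic length $h$ of an uncut step satisfies
$$\sinh(h/2)=\sqrt\gamma\,\sinh(\beta_0/2),\qquad\beta_0:=\beta(r_0).$$
By convexity, $h\ge\sqrt\gamma\beta_0\gtrsim1/\Lambda(r_0)$. Since $|(1/\Lambda)'|\le1$, each uncut step of any of the three algorithms contributes $\gtrsim1$ to $I_1$. Thus $N_j\lesssim I_1\lesssim N_0$.

Conversely,
$$\tfrac12\log(1/\gamma)=\int_h^{\beta_0}\tfrac12\coth(y/2)\,dy\le(\beta_0-h)\big(\tfrac12+\tfrac1h\big).$$
Along a step of Algorithm 1 we therefore have $\kappa\le1/\beta\le1/(\beta_0-h)\lesssim1+1/h$. Integration gives $I_1\lesssim N_1$. □

**Lemma 2.** *If $\delta_{\rm p}(x,r)\le\gamma$, then $\|\log s(x)-\log s(r)\|\lesssim1$ and $|c^{\mathrm T}(x-x(r))|\lesssim r\sqrt m$.*

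**Proof.** Let $s(x)\circ\mu/r=e+\theta$ with $A\mu+c=0$ and $\|\theta\|\le\gamma$. Put $y=s(r)/s(x)$ and $E=\|e-y\|$. Since $s(x)-s(r)\perp\mu-\mu(r)$,
$$\frac{E^2}{1+E}\le\sum_i\frac{(1-y_i)^2}{y_i}=\sum_i(1-y_i)\theta_i\le\gamma E .$$
Hence $E\le\gamma/(1-\gamma)$, and the first claim follows from $\log^2y_i\le(1-y_i)^2/y_i$. For the second, note that $c^{\mathrm T}(x-x(r))=r\,e^{\mathrm T}(s(x)/s(r)-e)$. □

We shall compare the central paths of two different programs. The next lemma says that their curvature integrals are comparable when their slacks are close. Like Lemmas 1(a) and 2, it does not need $c\neq0$.

**Lemma 3.** *Let $s(r)$ and $\hat s(r)$ be the central slacks of two programs with $m$ constraints each. If $\|\log s-\log\hat s\|\lesssim1$ on a short interval $J$, then $\int_J\Lambda\lesssim1+\int_J\hat\Lambda$.*

**Proof.** By subdividing, we may assume $\int_J\hat\Lambda\le1$. Lemma 1(a) then gives $|J|\max_J\hat\Lambda\lesssim1$. Fix $r\in J$ and choose $r_1\in J$ such that $\eta:=r_1/r-1$ satisfies $|\eta|\asymp|J|$. Put
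$$X=s(r_1)/s(r)-e,\qquad Z=\mu(r_1)/\mu(r)-e.$$
With $M=M(r)$ we have $MX=X$ and $MZ=0$, and (1.1) gives $X+Z+X\circ Z=\eta e$. Therefore
$$\eta\sigma(r)=X+M(X\circ Z),\qquad\eta\tau(r)=Z+(I-M)(X\circ Z). \tag{2.3}$$

For the second program, Lemma 1(a) gives $\|\hat X\|_\infty,\|\hat Z\|_\infty\lesssim1$. Also
$$-\hat X\circ\hat Z=(\hat X-\eta\hat\sigma)+(\hat Z-\eta\hat\tau).$$
This is a sum of two Taylor remainders, so by (2.1) its norm is $\lesssim\eta^2\max_J\hat\Lambda^2\lesssim1$.

The hypothesis, together with $\mu=re/s$, gives $\|X-\hat X\|,\|Z-\hat Z\|\lesssim1$. Hence $\|X\|_\infty$, $\|Z\|_\infty$ and $\|X\circ Z\|$ are all $\lesssim1$. Multiplying the two equations (2.3) componentwise, we obtain $\eta^2\|\varphi(r)\|\lesssim1$. Thus $\kappa\lesssim1/|J|$ on $J$. □

Algorithm 3 takes longer steps than Algorithm 2, but it starts them at other points. The following estimate shows that this costs little.

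**Proposition 1.** $N_3\lesssim N_2\log^2(2m)$.

**Proof.** The steps of Algorithm 2 can be cut into $\lesssim N_2$ short linear intervals. Let $J$ be one of them, say a primal one. It suffices to show that Algorithm 3 starts $\lesssim\log^2(2m)$ steps in $J$.

Let $d$ be the slope of the affine function $\bar s(r)=s(\bar x(r))$, and let $\Delta=\Delta(r)$ be the ordinary distance from $r$ to the ends of $J$. Since $\bar s>0$ inside $J$, Lemma 2 gives $\|d/s(r)\|_\infty\lesssim1/\Delta$. For fixed $r$ and complex $z$ with $|z-r|\le c_1\Delta$, the function
$$g(z)=M(r)\Big(\frac{s(r)}{s(r)+(z-r)d}-\frac rz\,e\Big)$$
is holomorphic, and $\|g\|\lesssim\sqrt m$.

For real $z$, the equation $A\mu(z)=A\mu(r)$ gives $\frac rzM(r)e=M(r)(s(r)/s(z))$. Furthermore,
$$s(z)-s(r)-(z-r)d=(s-\bar s)(z)-(s-\bar s)(r),$$
and the vectors $s(z),\bar s(z),s(r),\bar s(r)$ are componentwise comparable. Lemma 2 thus shows that $\|g(z)\|\lesssim1$ for real $z$.

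Apply the two constants theorem to the subharmonic function $\log\|g\|$ in the two half discs. Near the center, the harmonic measure of the semicircle is $\lesssim|\operatorname{Im}z|/\Delta$. So $\|g\|\lesssim1$ on a disc about $r$ of radius $\asymp\Delta/\log(2m)$. Cauchy's estimate yields
$$\big\|(\dot s(r)-d)/s(r)\big\|=\Big\|\frac{dg}{dz}(r)\Big\|\lesssim\frac{\log(2m)}{\Delta(r)} .$$

We integrate this inequality. For $|r-r_0|\le c_1\Delta(r_0)$ it gives
$$\|s(x_0(r))/s(r)-e\|\lesssim|r-r_0|\log(2m)/\Delta(r_0).$$
When the left side is less than 1, it bounds $\delta_{\rm p}(x_0(r),r)$. Hence an uncut step from $r_0$ has ordinary length $\gtrsim\Delta(r_0)/\log(2m)$. By Lemma 1 its length is also $\gtrsim r_0/\sqrt m$. Consequently $\lesssim1$ steps start where $\Delta\le r_0/\sqrt m$, and $\lesssim\log(2m)$ steps start in each of the $\lesssim\log(2m)$ remaining dyadic ranges of $\Delta$. □

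## 3. Estimation of the primal–dual complexity by the primal or dual one

Let $u(r)=c^{\mathrm T}x(r)$, so that $b^{\mathrm T}\mu(r)=mr-u(r)$. Then
$$\dot u=\mu^{\mathrm T}\dot s=e^{\mathrm T}\sigma=\|\sigma\|^2=:Q,\qquad0<Q\le m.$$
Let $p^\perp$ be the component of $p$ orthogonal to $\sigma$. It measures the bending of the primal path as an unparametrized curve [10, (2.23)]. The first identity below is equivalent to [10, (4.23)], and the others come from one more differentiation.

**Lemma 4.** *With $Y:=1/Q$ we have*
$$r\ddot u=-2\sigma^{\mathrm T}p,\qquad r^2\dddot u=6\big(\|p\|^2-\|q\|^2\big),$$
$$r^2\ddot Y/Y^2=2\|p\|^2+6\|q\|^2-8\|p^\perp\|^2 .$$
*In particular, $r^2\ddot Y/Y^2\ge\kappa^4$ wherever $\|p^\perp\|^2\le\frac18\|\varphi\|^2$.*

**Proof.** Let $\chi=\sigma^{\mathrm T}p=\sigma^{\mathrm T}\varphi=\sum_i(\sigma_i^2-\sigma_i^3)$. By (2.1), $Q'=-2\chi$ and
$$\chi'=(3\varphi-\sigma)^{\mathrm T}(q-p)=3(\|q\|^2-\|p\|^2)+\chi .$$
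Hence $r^2\ddot Q=Q''-Q'=6(\|p\|^2-\|q\|^2)$. Finally,
$$r^2\ddot Y/Y^2=8\chi^2/Q-r^2\ddot Q,\qquad\chi^2/Q=\|p\|^2-\|p^\perp\|^2.\qquad\square$$

The convexity of $Y$ is used through the following inequality in one variable.

**Lemma 5.** *Let $Y>0$ be a convex $C^2$ function on a compact interval of ordinary length $\ell$. Suppose that on every subinterval, of ordinary length $\lambda$ say, $\lambda^2\min(|\dot Y|/Y^2)\le E$. Then*
$$\int(\ddot Y/Y^2)^{1/4}\,dr\lesssim(E\ell)^{1/4}.$$

**Proof.** Splitting at a minimum point and reflecting, we may assume that $Y$ is nondecreasing, with minimum $Y_0$. The set where $\dot Y=0$ contributes nothing. Divide the rest into cells
$$y\le Y<2y,\qquad z\le\dot Y<2z,\qquad\text{where } y=2^iY_0\ (i\ge0),\quad z=2^j\ (j\in\mathbb Z).$$
Each cell is an interval. Let $\lambda$ be its length, and put $g=z/y^2$. By Hölder's inequality the cell contributes at most $(g\lambda^3)^{1/4}$, and by hypothesis $\lambda^2g\le4E$. If $\lambda\le L$, its contribution is therefore at most
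$$\min\big(gL^3,\;8E^{3/2}g^{-1/2}\big)^{1/4}. \tag{3.1}$$
Let $L$ be fixed and let $g$ run through a geometric progression of ratio 2. The terms (3.1) decay geometrically on both sides of $g=E/L^2$, so their sum is $\lesssim(EL)^{1/4}$.

For the cells with $y=Y_0$ we take $L=\ell$. For the other cells we take $L=y/z$, which is at least $\lambda$. If such a cell is not empty, convexity gives
$$2z>\dot Y\ge(Y-Y_0)/\ell\ge y/(2\ell),$$
so $L\le4\ell$. For fixed $L$, the values $g=1/(Ly)$ are distinct terms of a geometric progression. The possible values of $L$ also lie in a geometric progression, and summing $(EL)^{1/4}$ over them proves the lemma. □

**Lemma 6.** *Let $\|p^\perp\|^2\le\frac18\|\varphi\|^2$ on a short interval $J$. Suppose that $|J_1|^2\min_{J_1}(r|\ddot u|)\lesssim\sqrt m\,\nu^2$ for all subintervals $J_1\subset J$. Then*
$$\int_J\kappa\lesssim\big(\sqrt m\,|J|\,\nu^2\big)^{1/4}.$$

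**Proof.** Let $J\subset[r_-,2r_-]$. By Lemma 4, $Y$ is convex on $J$ and $\kappa/r\le r_-^{-1/2}(\ddot Y/Y^2)^{1/4}$. Since $|\dot Y|/Y^2=|\ddot u|$, Lemma 5 applies with $E\asymp r_-\sqrt m\,\nu^2$ and $\ell\asymp r_-|J|$. □

We can now prove the basic estimate. It does not require the extrapolating lines to be tangents.

**Proposition 2.** *Suppose that $[\delta,R]$ can be divided into $n_2$ linear intervals, and also into $n_3$ straight intervals. Then*
$$I_1^4\lesssim N_0\,(n_2+T)^2\,\big(\min(n_2,n_3)+T\big).$$

**Proof.** Linear intervals are straight, so we may assume $n_3\le n_2$. Since $I_1\lesssim N_0$, we may also assume $n_3\le N_0$. Cut the straight intervals into $K\lesssim n_3+T$ short ones $J_1,\dots,J_K$. Let $\nu_i$ be the number of linear intervals meeting the interior of $J_i$. Then $\sum_i\nu_i\le n_2+K$. We claim that
$$\int_{J_i}\Lambda\lesssim1+\big(\sqrt m\,|J_i|\,\nu_i^2\big)^{1/4}. \tag{3.2}$$

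By symmetry we may suppose that $J_i$ is straight with respect to a primal line $\mathscr L$. Restrict $(\mathscr P)$ to $\mathscr L$, keeping all $m$ constraints, and mark the quantities of this one-dimensional program by a hat. Every solution of $A\mu+c=0$ also solves the dual equation of the restricted program. Hence $\hat\delta_{\rm p}\le\delta_{\rm p}$ on $\mathscr L$. Applying Lemma 2 to the point $\bar x(r)$ in both programs, we get
$$\|\log s-\log\hat s\|\lesssim1,\qquad|u-\hat u|\lesssim r\sqrt m\qquad\text{on }J_i,$$
where $\hat u=c^{\mathrm T}\hat x$. By Lemma 3 it suffices to prove (3.2) for $\hat\Lambda$.

If the objective is constant on $\mathscr L$, then $\hat s$ is constant and $\hat\Lambda=1$. Otherwise $\hat\sigma$ spans the range of $\hat M$, so $\hat p^\perp=0$.

On each linear interval, Lemma 2 shows that $u$ differs from an affine function by $\lesssim r\sqrt m$. In the dual case this follows from $b^{\mathrm T}\mu(r)=mr-u(r)$. The same is then true of $\hat u$ within $J_i$.

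Every subinterval $J\subset J_i$ contains an interval of logarithmic length at least $|J|/\nu_i$ which lies in a single linear interval. Taking the second difference of $\hat u$ there, we find
$$(|J|/\nu_i)^2\min_J\big(r|\ddot{\hat u}|\big)\lesssim\sqrt m .$$
Lemma 6, applied to the restricted program, now gives (3.2).

We sum (3.2) by Hölder's inequality, using $\sum_i|J_i|=T$:
$$I_1\lesssim K+N_0^{1/4}(n_2+K)^{1/2}K^{1/4}.$$
Since $K\lesssim N_0$, the second term dominates. □

Taking for the two subdivisions the steps of Algorithms 2 and 3, and using Lemma 1(b), we arrive at the main estimate.

**Theorem 1.** *For every $\mathscr P\in\mathscr K_0$ and all $R\ge2\delta$,*
$$N_1^4\lesssim N_0\,N_2^2\,\min(N_2,N_3).\qquad\square$$

Since $T\le N_j\lesssim N_1$ for $j=2,3$, this has the following consequences.

**Corollary.** $\ N_1\lesssim N_0^{1/4}N_2^{3/4}\le m^{1/8}N_2\ $ *and* $\ N_1\lesssim(N_0N_3)^{1/2}\le m^{1/4}N_3$. □

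The first of these inequalities has a counterpart for the curvature integrals.

**Theorem 2.** *For every $\mathscr P\in\mathscr K_0$ and all $R\ge2\delta$,*
$$I_1\lesssim N_0^{1/4}I_2^{3/4}\le m^{1/8}I_2 .$$

**Proof.** Let $\vartheta=\min(\|p\|,\|q\|)/\|\varphi\|$. By Lemma 1(a), $|\vartheta'|\le5\Lambda$ almost everywhere. Consider those components of $\{r\in[\delta,R]\mid\vartheta<\frac13\}$ which contain a point with $\vartheta<\frac16$. Outside them, the integrands of $I_1$ and $I_2$ are comparable.

Each such component, unless it is the whole interval, contains an interval on which $\vartheta$ runs between $\frac16$ and $\frac13$. There $\int\Lambda\ge\frac1{30}$, so this interval contributes $\gtrsim1$ to $I_2$. The components can therefore be cut into $K\lesssim I_2$ short intervals $J_i$.

Since $\|p\|^2+\|q\|^2=\|\varphi\|^2$, the minimum in $\vartheta$ is attained by the same vector throughout $J_i$. By symmetry let it be $p$. Then $\|p^\perp\|^2\le\frac19\|\varphi\|^2$, and $r|\ddot u|\le2\sqrt m\,\|p\|$ by Lemma 4. So Lemma 6 applies with $\nu_i=\int_{J_i}\|p\|^{1/2}$. As $\sum_i\nu_i\le I_2$, Hölder's inequality gives
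$$I_1\lesssim I_2+N_0^{1/4}I_2^{1/2}K^{1/4}.$$
It remains to note that $K\lesssim I_2\lesssim N_0$. □

Steps and integrals have been treated separately here. We neither use nor prove the estimates [10, (3.10), (3.11)], which would bound $N_2$ and $N_3$ by curvature integrals.

## 4. Determination of the complexity exponents

We now construct programs for which the above estimates are sharp. As in [10] and [2], constraints are repeated in order to give them weight. The paths are parametrized by the objective value $t=u(r)$, and subscripts $t$, $\xi$, $\zeta$ denote derivatives.

**Lemma 7.** *Suppose that $\frac12\le tr_t/r\le2$ with $t>0$. Let $\Omega\ge1$ be a function such that $1/\Omega$ is $1$-Lipschitz in $\log t$, and let $B\ge0$ be a number. If*
$$\|ts_t/s\|_\infty\lesssim\Omega,\qquad\|t^2s_{tt}/s\|\lesssim\Omega^2,\qquad\|\sigma\|\,|t^2r_{tt}/r|\lesssim\Omega^2+B^2,$$
*then $\|p\|^{1/2}\lesssim\Omega+B$, and*
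$$N_3\lesssim\int_{[\delta,R]}\Omega,\qquad N_2,\,I_2\lesssim\int_{[\delta,R]}(\Omega+B).$$

**Proof.** For $0\le\log(t_0/t)\le c_1/\Omega(t_0)$, both $\Omega$ and the components of $s$ change by bounded factors. By Taylor's formula, the point $x(t_0)+(t-t_0)x_t(t_0)$ has a slack vector $\bar s$ with $\|\bar s/s(t)-e\|\le\gamma$. This point is of the form $x_0(\rho)$ with $0<\rho\le r_0$. So each uncut step of Algorithm 3 contributes $\gtrsim1$ to $\int\Omega$.

The chain rule gives
$$t^2s_{tt}/s=(tr_t/r)^2\,r^2\ddot s/s+(t^2r_{tt}/r)\,\sigma .$$
Hence $2\|p\|=\|r^2\ddot s/s\|\lesssim(\Omega+B)^2$. The same argument, with $r$ in place of $t$ and $\Omega+B$ in place of $\Omega$, now bounds $N_2$. □

In both examples below the path satisfies $r=t/(m_0-G(t))$, where $m_0$ is the number of constraints. Then
$$\frac{tr_t}{r}=1+\frac{tG_t}{m_0-G},\qquad\frac{t^2r_{tt}}{r}=\frac{2tG_t+t^2G_{tt}}{m_0-G}+2\Big(\frac{tG_t}{m_0-G}\Big)^2. \tag{4.1}$$

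The first example has one variable:
$$\min\{t\mid t\ge0\text{ counted }m-W\text{ times},\ \ t\ge-1\text{ counted }W\text{ times}\}, \tag{4.2}$$
with $\sqrt m\le W\le m/4$. Here $m_0=m$ and $G=W/(1+t)$. By (4.1), $\frac{11}{12}\le tr_t/r\le1$ and $|t^2r_{tt}/r|\lesssim W/m$. So Lemma 7 applies with $\Omega=1$ and $B^2=W/\sqrt m$.

For $1\le t\le2$, the $W$ copies of the second constraint have $\frac12\le\sigma_i\le\frac8{11}$. Thus $\kappa\gtrsim W^{1/4}$ there. Taking $\delta=r(1)$ and $R=2\delta$, we obtain the following result.

**Proposition 3.** *On this interval the program (4.2) has*
$$N_1,I_1\gtrsim W^{1/4},\qquad N_2,I_2\lesssim W^{1/2}m^{-1/4},\qquad N_3\lesssim1.$$
*Hence Theorem 1 is sharp up to a constant for all these $W$. The factor $m^{1/8}$ in the Corollary and in Theorem 2 is attained for $W=\lceil\sqrt m\rceil$, and the factor $m^{1/4}$ for $W=\lfloor m/4\rfloor$.* □

The conjecture [10, (4.5)], read with the square root that appears in [10, (3.10)], asserts that $\|p\|\asymp\|\varphi\|$. For $W=\lceil\sqrt m\rceil$ we have $\|p\|\lesssim1$ everywhere, while $\|\varphi\|\gtrsim m^{1/4}$ for $1\le t\le2$. The conjecture is therefore false, both pointwise and after integration.

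To reach all of (1.3) we need paths with many bends. In the second example, $k$ single constraints become nearly active one after another. Each of them bends the primal path at small cost and sets $W$ further slacks in rapid motion. Between the bends, this motion is costly mainly on the dual side. A large number of copies of $t\ge0$ keeps $t$ nearly proportional to $r$.

Let $k\ge100$ and $W\ge1$ be integers, and put
$$\ell=\frac1k,\quad U=kW,\quad V=U-W,\quad\epsilon^2=\frac{\ell(1-\ell)}{U+1},\quad a=\Big(\frac12-\ell\Big)\frac{U+2}{U+1},\quad t_j=\exp(j/k).$$
Then $0.49\le a\le0.5$ and $k\sqrt W\le1/\epsilon\le2k\sqrt W$. In the variables $t,z_1,\dots,z_k$ we minimize $t$ subject to
$$z_j\ge0\ \ (W\text{ times}),\qquad z_j\le t\ \ (V\text{ times}),\qquad z_j\ge\tfrac12t-b_j\ \ (\text{once}), \tag{4.3}$$
for $j=1,\dots,k$, where $b_j=(1+1/U)\,a\,t_j$. We add copies of $t\ge0$ until there are $m_0$ constraints in all. This program belongs to $\mathscr K_0$.

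**Proposition 4.** *There is a universal constant $C_0$ such that for $m_0\ge C_0Wk^2$ the program (4.3) satisfies*
$$N_3\lesssim k\log(2W)\,T,\qquad N_2\lesssim\big(k\log(2W)+W^{1/2}k^{3/2}m_0^{-1/4}\big)\,T$$
*for all $R\ge2\delta$. On some interval with $T=2$ it satisfies $N_1\gtrsim kW^{1/4}$.*

**Proof.** We first solve for the path. Fix $j$ and write the three slacks in (4.3) as $ty_1,ty_2,ty_3$, where
$$y_1=\ell+\zeta,\qquad y_2=1-\ell-\zeta,\qquad y_3=\ell+\zeta-\tfrac12+b_j/t .$$
Stationarity of the barrier function in $z_j$ reads
$$\psi:=\frac1{y_3}=\frac V{y_2}-\frac W{y_1}=\frac{U\zeta}{y_1y_2}. \tag{4.4}$$
So $\zeta>0$, and (4.4) is equivalent to $\zeta-\epsilon^2/\zeta=\xi$, where $\xi=\xi_j:=a(1-t_j/t)$. With $D=(\xi^2+4\epsilon^2)^{1/2}$ we get
$$\zeta=\tfrac12(\xi+D),\qquad\zeta_\xi=\zeta/D\le1,\qquad\zeta_{\xi\xi}=2\epsilon^2/D^3 .$$
In particular $\zeta\le0.51$, $\ y_2\ge0.48$ and $\psi\lesssim\zeta/\epsilon^2$.

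Put
$$\omega_j=\frac{a-\xi}{D},\qquad\lambda_j=|\log(t/t_j)|,\qquad\Omega=k+\frac1{\epsilon+\min_j\lambda_j}.$$
Then $1/\Omega$ is 1-Lipschitz in $\log t$, and $\Omega\le3k\sqrt W$. We have $|\xi_j|\gtrsim\min(1,\lambda_j)$ and $\omega_j\lesssim1+1/(\epsilon+\lambda_j)$. Since the points $\log t_j$ are spaced at distance $1/k$, it follows that
$$\sum_j\omega_j^i\lesssim\Omega^i,\qquad\sum_j(\ell+|\xi_j|)^{-i}\lesssim k^i,\qquad i=2,3,4. \tag{4.5}$$

*Derivatives of the slacks.* Since $t\xi_t=a-\xi$, a slack $s_i=ty(\xi)$ satisfies
$$\frac{t(s_i)_t}{s_i}=1+(a-\xi)\frac{y_\xi}y,\qquad\frac{t^2(s_i)_{tt}}{s_i}=(a-\xi)^2\frac{y_{\xi\xi}}y .$$
For $y_1$ and $y_2$ we have $|y_\xi/y|\lesssim1/D$. The same holds for $y_3=y_1y_2/(U\zeta)$. Hence $\|ts_t/s\|_\infty\lesssim\Omega$.

Each of $y_1,y_2,y_3$ equals $\pm\zeta$ plus an affine function of $\xi$, and
$$\big(W/y_1^2+V/y_2^2+1/y_3^2\big)^{1/2}\lesssim1/\epsilon+\zeta/\epsilon^2\lesssim D/\epsilon^2 .$$
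So the $j$th group of constraints contributes a vector of norm $\lesssim\omega_j^2$ to $t^2s_{tt}/s$. By (4.5), $\|t^2s_{tt}/s\|\lesssim\Omega^2$.

*Dependence of $r$ on $t$.* The identity $c^{\mathrm T}x+b^{\mathrm T}\mu=m_0r$ gives $r=t/(m_0-G)$ with
$$G=(1+1/U)\sum_j(a-\xi_j)\,\psi(\xi_j).$$
We claim that for $i=0,1,2$,
$$(a-\xi)^{i+1}\,|\partial_\xi^i\psi|\lesssim U+W(\ell+|\xi|)^{-i-1}+\omega_j^{i+1}. \tag{4.6}$$
Indeed, (4.4) gives
$$\psi_\zeta\lesssim U+W/y_1^2\lesssim\epsilon^{-2},\qquad|\psi_{\zeta\zeta}|\lesssim U+W/y_1^3\lesssim\epsilon^{-3},$$
and we have $\psi_{\xi\xi}=\psi_{\zeta\zeta}\zeta_\xi^2+\psi_\zeta\zeta_{\xi\xi}$. For $\xi\ge0$, (4.6) follows from $a-\xi\le\frac12$, $\ \psi\lesssim U$ and $y_1\ge\ell+\xi$. For $\xi\le0$ we have $\zeta\le2\epsilon^2/D$ and $\epsilon\le D$, and the same formulas give $|\partial_\xi^i\psi|\lesssim D^{-i-1}$.

We now sum (4.6) over $j$. For $i=0$ each term is $\lesssim Wk$, and for $i=1,2$ we use (4.5). The result is
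$$G,\ |tG_t|\lesssim Wk^2,\qquad|t^2G_{tt}|\lesssim Wk^3+\Omega^3 ,$$
with universal constants. If $C_0$ is large, (4.1) yields
$$\tfrac12\le tr_t/r\le2,\qquad|t^2r_{tt}/r|\lesssim(Wk^3+\Omega^3)/m_0.$$
Since $\|\sigma\|\le\sqrt{m_0}$ and $\Omega\lesssim\sqrt{m_0}$, Lemma 7 applies with $B^2=Wk^3/\sqrt{m_0}$. The upper bounds follow from $\int_{[\delta,R]}\Omega\lesssim kT+k\log(2W)$.

*The lower bound.* Let $0\le\log(t/t_j)\le1/k$. Then $0\le\xi_j\le\ell/2$, $\ y_1\le5\ell/2$ and $\zeta_\xi\ge\frac12$. The $W$ copies of $z_j\ge0$ therefore have
$$\sigma_i\ge\tfrac12(a-\xi)\zeta_\xi/y_1\ge k/25\ge4 .$$
Hence $\kappa\gtrsim kW^{1/4}$ for $0\le\log(t/t_1)\le1$. The corresponding values of $r$ fill an interval of logarithmic length between $\frac12$ and $2$. Lemma 1(b) completes the proof. □

**Theorem 3.** *A triple $(\alpha_1,\alpha_2,\alpha_3)$ is the triple of complexity exponents of some class $\mathscr K\subset\mathscr K_0$ if and only if it satisfies (1.3), that is, if and only if it lies in the tetrahedron with vertices*
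$$(0,0,0),\qquad(\tfrac18,0,0),\qquad(\tfrac14,\tfrac14,0),\qquad(\tfrac12,\tfrac12,\tfrac12).$$

**Proof.** Necessity follows from Lemma 1(b), Proposition 1 and Theorem 1.

Conversely, let (1.3) hold and put $\theta=8\alpha_1-4\alpha_2-2\alpha_3$. Then $4\alpha_1-2\alpha_3\le\theta\le1$. For $h=1,2,\dots$ take the program (4.3) with
$$k=\lceil100h^{\alpha_3}\rceil,\qquad W=\lceil h^{4(\alpha_1-\alpha_3)}\rceil,\qquad m_0=\lceil C_1h^\theta\rceil .$$
For a large constant $C_1$ we have $m_0\ge C_0Wk^2$. Moreover,
$$kW^{1/4}\asymp h^{\alpha_1},\qquad W^{1/2}k^{3/2}m_0^{-1/4}\asymp h^{\alpha_2}.$$
Add trivial constraints $0^{\mathrm T}x\le1$ until there are $m=\lceil C_1h\rceil$ constraints, and let $\mathscr K$ consist of the resulting programs.

The new constraints have $\sigma_i=0$. They change neither $\kappa$ nor the primal estimates used in Lemma 7. So the exponents $\beta_j$ of $\mathscr K$ satisfy
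$$\beta_1\ge\alpha_1,\qquad\beta_2\le\alpha_2,\qquad\beta_3\le\alpha_3 .$$

Deleting the new constraints leaves $\delta_{\rm p}$ unchanged and does not increase $\delta_{\rm d}$. Hence linear and straight intervals of the enlarged program remain so for the original one. Proposition 2, applied to the original program, gives $N_1^4\lesssim\sqrt{m_0}\,T\,N_2^2N_3$ for the counts of the enlarged one. Therefore
$$4\alpha_1\le4\beta_1\le\tfrac12\theta+2\beta_2+\beta_3\le\tfrac12\theta+2\alpha_2+\alpha_3=4\alpha_1 .$$
Equality holds throughout, and $\beta_j=\alpha_j$ for $j=1,2,3$. □

The factor $\log(2W)$ in Proposition 4 does not affect the exponents. We have not decided whether it is necessary.
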